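# When Is Talking Better than Voting? Deliberation in Diverse Teams with Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams often decide by voting, although each member knows much more than its vote shows. How much could a team gain by talking instead, and does the answer depend on its diversity? We study agents that receive independent noisy evaluations of $m$ actions and may exchange arbitrary messages. Call an agent *aligned* if its evaluations have monotone likelihood ratios along the true ranking. Our main theorem says that a team of aligned agents, however different their noise, finds the best action with probability $O((B+1)\,p\log^4 m)$. Here $B$ is the expected number of bits exchanged and $p$ is the accuracy of the strongest member. We deduce that, given unlimited copies of $T$ aligned types, any deliberation that succeeds with probability $3/4$ can be replaced by simple ballots, at $T$ times a polylogarithmic factor in cost. If likelihood ratios are monotone only between the best action and each rival, the cost is instead bounded below by the overlap of the agents' vote distributions. Under a fixed margin, suitable agents attain this bound up to a factor $O(T\log m)$. Such a diverse team can need $O(\log m)$ bits when copies of any one member need order $\sqrt m$.

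**Keywords:** Team Formation · Voting · Communication Complexity

## 1 Introduction

Marcolino, Xu, Jiang, Tambe, and Bowring [17] explain why large action spaces favor diverse teams: agents that scatter their mistakes seldom outvote the best action. Their agents vote because they cannot check the utility of a solution, as the agents of Hong and Page (2004) [10] can. But voting is only one way to decide. A Go program has an opinion about every move, and its vote reveals only its favorite. The members of a team could question each other, compare lists, or jointly compute something that none of them knows.

This raises two questions. Is voting a good use of a team? And should we prefer a diverse or a uniform team once the members can talk? Both matter most in hard problems, where the probability $p$ that even the strongest agent picks the best action is small. About $1/p$ votes are then needed before that action is mentioned at all. Naming it takes only $\log_2 m$ bits, so there is room for an exponential improvement.

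In this paper we compare voting with all interactive protocols, measuring cost in bits. We assume that evaluations are independent given the true ranking, and we use two conditions on them. An agent is *sound* if a higher evaluation always favors the best action over any given rival. It is *aligned* if a higher evaluation always favors the better of any two actions. We prove the following.

- A sound team needs order $\Gamma$ bits, where $\Gamma$ measures the mistakes common to all its members (Theorem 1). For a uniform team, $\Gamma=1/p$. For a diverse team, $\Gamma$ can be far smaller, and under a margin condition suitable agents nearly attain it (Theorem 2).
- An aligned team needs order $1/(p\log^4m)$ bits, *even when $\Gamma$ is constant* (Theorem 3). This is our main result. It allows any number of different agents and any number of rounds, and it extends to finding one of the $r$ best actions.
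- For a pool with boundedly many aligned types, nominations followed by approval and veto ballots are within a polylogarithmic factor of the best deliberation, on every instance (Theorem 4). If the strongest agent has a constant relative margin, plurality among its copies is enough (Corollary 1).

Thus a sound team can beat the cost $1/p$ by more than logarithmic factors only if its members disagree in their mistakes and at least one of them is not aligned.

## 2 Related Work

Our work touches team formation, social choice, and communication complexity. In team formation, Marcolino, Jiang, and Tambe (2013) [16], Jiang *et al.* (2014) [13], and Marcolino *et al.* [17] compare diverse and uniform teams under given voting rules. Ai *et al.* (2025) [1] and Komiyama, Oba, and Oyamada (2025) [14] optimize the weights of votes. Choi, Zhu, and Li (2025) [6] compare voting with debate under a particular model of belief updates. We optimize over all ways of communicating.

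In social choice, List and Goodin (2001) [15] extend the jury theorem to plurality. Chierichetti and Kleinberg (2012) [5] study how many voters are needed when a ballot cannot express a voter's signal. Conitzer and Sandholm (2005) [7] bound the communication needed to compute a given voting rule. Here no rule is prescribed, and only the quality of the decision matters.

The closest mathematical work is on distributed estimation. Shamir (2014) [21], Braverman *et al.* (2016) [4], and Dagan and Shamir (2018) [8] prove communication lower bounds for finding a weak hidden signal from identically distributed samples. The inequality of [4] assumes bounded likelihood ratios. Amiraz, Krauthgamer, and Nadler (2022) [2] show that voting finds stronger Gaussian signals with sublinear communication, and they leave matching lower bounds and unequal agents as open directions. Our bounds allow unbounded likelihood ratios and a different distribution for every agent and every rank.

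Several of our tools are borrowed. Lemmas 1 and 2 follow the information method of Bar-Yossef *et al.* [3] and of [4]. Lemma 1 is a version of Jayram's inequality [12], stopped as in the theory of Hellinger processes [11]. The symmetry in Lemma 3 is in the spirit of Simchowitz, Jamieson, and Recht [22]. Theorem 2 uses set reconciliation [19], and Theorem 4 uses successive elimination [9] and threshold tests, as in [20].

The information method yields Theorem 1, but that bound can be trivial for a diverse team. The new ingredient behind Theorem 3 is Lemma 4, which makes different agents share their false leads. Its proof uses a sequential coupling in the style of Marton [18].

## 3 Model for Analysis of Deliberation in Teams

There are $m\ge2$ labeled actions. We write $a_j$ for the action of rank $j$, so $a_0$ is the best. The assignment $\sigma$ of labels to ranks is uniformly random and unknown to the agents.

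Agent $i$ privately receives a real evaluation of every action. Its evaluation of $a_j$ has density $f_{i,j}$, and all evaluations are independent given $\sigma$. Agents with the same densities are *copies* of one *type*. Acting alone, an agent votes for the action it evaluates highest. As in [17], we write $p_{i,j}$ for the probability that it votes for $a_j$, and we call this vector its pdf. Let $p=\max_i p_{i,0}$.

Write $f\succeq g$ if $f(x)g(y)\ge f(y)g(x)$ whenever $x>y$. This is the monotone likelihood ratio order, and it implies stochastic dominance. Agent $i$ is

- **sound** if $f_{i,0}\succeq f_{i,j}$ for all $j$;
- **aligned** if $f_{i,j}\succeq f_{i,l}$ for all $j<l$.

A sound agent has $p_{i,0}\ge p_{i,j}$. An agent that observes a nondecreasing function of utility plus log-concave noise is aligned. Both the function and the noise may differ between agents.

A *deliberation* is a finite binary tree. At each internal node, a specified agent announces one bit, computed in any way from its evaluations. Each leaf names an action. The tree may depend on all the densities, and it may be drawn at random. We write:

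- $\tau$ for the transcript, that is, the leaf reached;
- $B_i$ for the expected number of bits sent by agent $i$, and $B=\sum_iB_i$;
- $s_i\le B_i$ for the probability that agent $i$ speaks;
- $q_j$ for the probability that the team picks $a_j$, and $p_{best}=q_0$.

Let us first see how talking can help. Label the actions $1,\dots,m$ and split the wrong ranks into two halves. Agent 1 sees a flaw in exactly the actions of the first half, and agent 2 in exactly those of the second. Each alone has accuracy about $2/m$. Now let each announce the sum of the labels it finds flawed. Subtracting both sums from $1+\dots+m$ gives $a_0$, after $O(\log m)$ bits. We will study when such savings are possible.

### 3.1 Three Tools

Let $L=\log_2(2m)$, and let $C$ denote a universal constant that may change between uses. We write $H(P,Q)=1-\int\sqrt{dP\,dQ}$ for squared Hellinger distance, and $\mathrm{KL}$ for relative entropy in nats. We use the chain rule for $\mathrm{KL}$, convexity and data processing for both, and the triangle inequality for $\sqrt H$. We also use $H\le\mathrm{KL}/2$ and Pinsker's inequality $(\int|dP-dQ|)^2\le2\,\mathrm{KL}(P\|Q)$.

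Our bounds on deliberations are preserved by averaging over trees, so we fix one tree. The inputs that reach a node $v$ form a product set $\prod_iR_i(v)$. Also, *whether agent $i$ ever speaks depends only on the other agents' evaluations.*

Let $\mu=\bigotimes_i\mu_i$ and $\mu'=\bigotimes_i\mu_i'$ be two laws for the inputs, and run the tree under $\mu$. Put

$$V_i(v)=\sqrt{\mu_i'(R_i(v))/\mu_i(R_i(v))},\qquad W=\prod_iV_i.$$

Only the speaker's $V_i$ changes at a node, and $V_i^2$, $V_i$, and $W^2$ are supermartingales. The *drop* at a node where $i$ speaks is $V_i(v)-\mathbb E[V_i(\text{next node})\mid v]\ge0$.

The *attention* $A_i(\tau)$ is the sum of agent $i$'s drops along the path to $\tau$. It depends only on $\tau,\mu_i,\mu_i'$. Its mean $h_i=1-\mathbb EV_i(\tau)$ is the distance $H$ between the transcript laws when only agent $i$'s law is changed. Note that $h_i\le s_i$.

**Lemma 1.** *The transcript laws under $\mu$ and $\mu'$ satisfy $H\le64\,\mathbb E\min(1,\sum_iA_i)$.*

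*Proof.* Let $\eta=\mathbb E\min(1,\sum_iA_i)$. Stop at the first node $v$ at which one of the following holds: $v$ is a leaf; $W\notin(1/2,2)$; some $V_i\le1/2$; or adding the drop at $v$ would bring the total above 1.

The expected total drop before $v$ is at most $\eta$, and $W/V_i\le4$ before $v$. Hence $\sum_i(1-\mathbb EV_i(v))\le\eta$ and $1-\mathbb EW(v)\le4\eta$. Since the squares are supermartingales,

$$\sum_i\mathbb E(V_i(v)-1)^2\le2\eta,\qquad \mathbb E(W(v)-1)^2\le8\eta.$$

By Markov's inequality, $v$ fails to be a leaf with probability at most $32\eta+8\eta+\eta$. Using $x\le\frac54+(x-1)^2$, we get

$$H=1-\mathbb EW(\tau)\le4\eta+\mathbb E[W(v);\,v\text{ not a leaf}]\le4\eta+\tfrac54\cdot41\eta+8\eta\le64\eta.\qquad\square$$

Now suppose also that $\mu_i=\bigotimes_b\mu_{i,b}$ is a product over actions $b$. Let $I_{i,b}$ be the mutual information between $\tau$ and agent $i$'s evaluation of $b$.

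**Lemma 2.** *We have $\sum_bI_{i,b}\le\mathbb E\ln\frac1{\mu_i(R_i(\tau))}\le B_i$. Suppose $\mu_i'$ replaces one factor $\mu_{i,b}$ by a law $\nu\le\lambda\mu_{i,b}+\nu'$, where the measure $\nu'$ has mass $\delta$. Then $h_i\le\lambda I_{i,b}+\delta s_i$.*

*Proof.* Given $\tau$, the input of $i$ has relative entropy $\ln(1/\mu_i(R_i(\tau)))$ from the product law $\mu_i$. This is at least the sum of the relative entropies of its marginals. Its mean is the expected sum of the conditional entropies of the bits sent by $i$, which is at most $B_i$.

Let $\varphi_\tau(x)$ be the $\mu_i$-probability of $R_i(\tau)$ with coordinate $b$ set to $x$, divided by $\mu_i(R_i(\tau))$. Put $e(x)=1-\mathbb E\sqrt{\varphi_\tau(x)}$. We have $\mathbb E\varphi_\tau(x)\le1$, and $\varphi_\tau=1$ if $i$ is silent. Thus $0\le e\le s_i$. Moreover, $\int e\,d\mu_{i,b}\le I_{i,b}$, because $H\le\mathrm{KL}/2$. Jensen's inequality gives $V_i(\tau)\ge\int\sqrt{\varphi_\tau}\,d\nu$. So $h_i\le\int e\,d\nu\le\lambda I_{i,b}+\delta s_i$. $\square$

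To *promote* rank $j\ge1$, redraw every agent's evaluation of $a_j$ from $f_{i,0}$. Let $H_j$ be the distance $H$ between the laws of $(\sigma,\tau)$ with and without promotion.

**Lemma 3.** *For every $j\ge1$, $q_0\le2q_j+8H_j$.*

*Proof.* After promotion, exchanging $a_0$ and $a_j$ does not change the law of the evaluations. The two actions are therefore picked with the same probability $q'$. Data processing gives $(\sqrt{q_0}-\sqrt{q'})^2+(\sqrt{q_j}-\sqrt{q'})^2\le2H_j$. Hence $\sqrt{q_0}\le\sqrt{q_j}+2\sqrt{H_j}$, and we square. $\square$

Apply these tools given $\sigma$, with $\mu'$ the promoted law. Write $h_{i,j}$ and $I_{i,j}$ for the averages over $\sigma$ of $h_i$ and $I_{i,a_j}$. We obtain

$$q_0\le2q_j+512\sum_ih_{i,j},\qquad\sum_jI_{i,j}\le B_i.\tag{1}$$

### 3.2 Sound Teams

Define the *overlap* of a team by

$$\rho_{i,j}=\frac{p_{i,j}}{p_{i,0}},\qquad\Gamma=\sum_{j=0}^{m-1}\min_i\rho_{i,j}.$$

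A rival counts only to the extent that it tempts every member. We have $1\le\Gamma\le1/p$, and $\Gamma=1/p$ for a uniform team.

**Theorem 1.** *Every deliberation among sound agents has $p_{best}\le C(B+1)/\Gamma$.*

*Proof.* Fix an agent and drop its index from $f$, $p$, and $\rho$. Let $F_j$ be the distribution function of $f_j$. For $j\ge1$ with $\rho_j>0$, put

$$E_j=\{x:f_j(x)<\rho_jf_0(x)/2\},\qquad y_j=\int_{E_j}f_0.$$

Lemma 2 gives $\rho_jh_{i,j}\le2I_{i,j}+\rho_jy_js_i$.

Since $F_0\le F_j$, the probability of voting for $a_j$ with an evaluation in $E_j$ is at most

$$\frac{\rho_j}2\int f_0F_0\prod_{l\ne0,j}F_l\le\frac{\rho_jp_0}2=\frac{p_j}2.$$

So with probability at least $p_j/2$, the agent votes for $a_j$ with an evaluation $x\notin E_j$. By soundness, all of $E_j$ then lies above $x$, so $1-F_0(x)\ge y_j$. If $X^*$ is the highest evaluation of a rival, it follows that

$$p_0=\mathbb E[1-F_0(X^*)]\ge\sum_jp_jy_j/2.$$

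Thus $\sum_j\rho_jy_j\le2$, and $\sum_{j\ge1}\rho_{i,j}h_{i,j}\le4B_i$. Multiply the first inequality of (1) by $\min_i\rho_{i,j}\le1$ and sum over $j$, using $q_0\le2q_0$ for $j=0$. This gives $\Gamma q_0\le2+2048B$. $\square$

Next we show that no much better bound can be stated in terms of the pdfs.

**Theorem 2.** *Take $T$ pdfs with $p_{i,j}\le p_{i,0}$. Suppose $\min_i\rho_{i,j}\le1-\gamma$ for every $j\ge1$, where $\gamma>0$. There are sound types with exactly these pdfs whose copies reach $p_{best}\ge0.99$ with $O(T\Gamma L/\gamma)$ bits.*

*Proof.* Let $f_{i,0}$ be uniform on $[0,1]$. For $j\ge1$, draw the evaluation uniformly from $[0,1]$ with probability $\beta_{i,j}$, and otherwise uniformly from $[-j,-j+1)$. These agents are sound, and a negative evaluation reveals the rank.

We first choose $\beta$, dropping the index $i$. The resulting ratio $p_j/p_0$ is $\beta_jg_j(\beta)$, where

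$$g_j(\beta)=\frac{\int_0^1(1-y)G_j(y)\,dy}{\int_0^1(1-\beta_jy)G_j(y)\,dy},\qquad G_j(y)=\prod_{l\ne0,j}(1-\beta_ly).$$

As $G_j$ is nonincreasing, the mean of $y$ under this weight is at most $1/2$. So $1/(2-\beta_j)\le g_j\le1$. Brouwer's theorem gives a point of $[0,1]^{m-1}$ with $\beta_j=\min(1,\rho_j/g_j(\beta))$ for all $j$. If $\beta_j=1$, then $g_j=1$ and $\rho_j=1$. In every case $\beta_jg_j=\rho_j$, as required, and $\beta_j\le2\rho_j/(1+\rho_j)$.

Assign each wrong rank $j$ to a type minimizing $\rho_{i,j}$. One copy of each type privately *rejects* the actions whose evaluations reveal a rank assigned to it. The rejected sets are disjoint. The set $Z$ of remaining actions contains $a_0$, and $\mathbb E|Z|\le2\Gamma$. Thus $|Z|\le z=\min(m,\lceil400\Gamma\rceil)$ with probability at least $0.995$.

View the labels modulo a prime in $(m,2m]$. Each of these $T$ agents announces the power sums of orders $0,\dots,z$ of its rejected set. Subtraction gives the power sums of $Z$. If $|Z|\le z$, Newton's identities determine $Z$.

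Finally, $\lceil(2/\gamma)\ln(200z)\rceil$ fresh copies of each type report the sign of their evaluation of each member of $Z$. Each copy of the assigned type refutes a rival with probability at least $\gamma/2$. With probability at least $0.995$, only $a_0$ remains. The total cost is $O(TzL/\gamma)$. $\square$

### 3.3 Aligned Teams

Aligned teams can also have constant overlap (see Section 4). We now show that they gain at most logarithmic factors from it.

**Theorem 3.** *Every deliberation among aligned agents has*

$$p_{best}\le C(B+1)\,p\,L^4.$$

*More generally, suppose each agent votes for one of the $r<m$ best actions with probability at most $\pi$. Then the team picks one of them with probability at most $C(B+1)\,\pi L^4(1+\ln r)$.*

The idea is as follows. By Lemma 3, a successful team must attend to each of the leading rivals. For each agent, these rivals are hidden among many worse actions that happen to look the same, which we call decoys. We want to show that the agent wastes most of its attention on decoys. The difficulty is that the leading rivals are the same for everyone, whereas the decoys are private. One public hint might therefore guide different agents to different leading rivals. Lemma 4 rules this out.

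*Proof.* **Reduction to one target.** We may assume $\pi\le1/4$. Call the $r$ best actions good and the others bad. For each agent, choose a threshold $t_i$ that is exceeded by $1/2$ a bad action in expectation. If $w$ is the expected number of good actions above $t_i$, then $\pi\ge\frac12(1-e^{-w})$, so $w\le4\pi$. By stochastic dominance, the $g$-th best action exceeds $t_i$ with probability at most $\epsilon=4\pi/g$, for $g\le r$.

It suffices to show that this action is picked with probability at most $C\epsilon L^4(B+1)$, and then to sum over $g$. Rename it $a_0$, and rename the bad actions $a_1,\dots,a_M$ in order. The other good actions remain present as bystanders, which does not affect Lemmas 1–3.

Let $w_{i,j}$ be the probability that agent $i$ evaluates $a_j$ above $t_i$. Then $\epsilon\ge w_{i,0}\ge w_{i,1}\ge\cdots$ and $\sum_{j\ge1}w_{i,j}=1/2$. Integrating the alignment inequality above $t_i$ gives

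$$w_{i,l}\,f_{i,j}(x)\le w_{i,j}\,f_{i,l}(x)\qquad(j<l,\ x\le t_i).\tag{2}$$

**Decoys.** Put $\kappa=800L$ and $K=\lfloor1/(32\kappa L\epsilon)\rfloor$. If $K=0$, the claim is trivial. Otherwise call $a_1,\dots,a_K$ the *leading rivals*, and write $[K]=\{1,\dots,K\}$.

Since $K\epsilon\le1/4$, we have $\sum_{l>K}w_{i,l}\ge1/4$. Splitting this sum into at most $L$ dyadic blocks, we find a power of two $D=D_i$ with $K+D\le M$ and $Dw_{i,K+D}\ge1/(4L)$. Call $a_{K+1},\dots,a_{K+D}$ the *pool* of agent $i$. For $j\in[K]$, define

$$\theta_{i,j}=\frac{w_{i,K+D}}{2Kw_{i,j}},\qquad\text{so that}\qquad\theta_{i,j}\ge\frac{4\kappa}D,\qquad\sum_j\theta_{i,j}\le\frac12.\tag{3}$$

Let $f^-_{i,j}\le2f_{i,j}$ be the density $f_{i,j}$ conditioned on $x\le t_i$. Averaging (2) over $j$ shows that $f_{i,l}\ge\sum_{j\in[K]}\theta_{i,j}f^-_{i,j}$ for every rank $l$ in the pool.

We can therefore generate the evaluations in two stages. First, independently given $\sigma$, each pair $(i,b)$ receives a *state* $c_{i,b}$, which is either a tag in $[K]$ or a real value:

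- the leading rival $a_j$ gets tag $j$ with probability $1-w_{i,j}$;
- a pool action gets each tag $j$ with probability $\theta_{i,j}$, and is then a *decoy*;
- in all other cases, the state is a real value drawn from the remaining part of the action's density.

Second, an action with tag $j$ receives a fresh evaluation from $f^-_{i,j}$, and a real state is itself the evaluation. Given its state vector $c_i$, agent $i$'s input has a product law that *does not depend on $\sigma$*.

**Attention.** Apply the tools given $\sigma$ and all states. For a tagged action $b$, let $\alpha_i(\tau,c_i,b)=\min(1,A_i(\tau))$, where $\mu_i'$ redraws $b$ from $f_{i,0}$. For an untagged action, let $\alpha_i=0$. The function $\alpha_i$ does not involve $\sigma$, and it vanishes when $i$ is silent.

Given $\sigma$, the event that $i$ speaks is independent of $c_i$. So the agents for which $a_j$ is untagged contribute expected attention at most $\sum_iw_{i,j}s_i\le\epsilon B$. Lemma 1 and convexity give

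$$H_j\le64\,\mathbb E\min\Big(1,\sum_i\alpha_i(\tau,c_i,a_j)\Big)+64\epsilon B\qquad(j\in[K]).\tag{4}$$

For an action with tag $j$, inequality (2) lets us use Lemma 2 with $\lambda=w_{i,0}/w_{i,j}$ and $\delta=w_{i,0}$. Here $\lambda/(D\theta_{i,j})\le8KL\epsilon\le1$. Also, the weights $1/(D\theta_{i,c_{i,b}})$ of the decoys have expected sum $K$. Using the same independence, we get

$$\mathbb E\sum_{b\text{ decoy of }i}\frac{\alpha_i(\tau,c_i,b)}{D\,\theta_{i,c_{i,b}}}\le B_i+K\epsilon s_i\le2B_i.\tag{5}$$

Split the agents into at most $L$ groups according to $D_i$. Lemma 4 below transfers (5) from the decoys to the leading rivals, one group at a time. Together with (4), it gives $\sum_{j\in[K]}H_j\le CL^2B$. Averaging Lemma 3 over $j\in[K]$ then yields

$$q_0\le\frac{2+CL^2B}K\le C\epsilon L^4(B+1).\qquad\square$$

**Lemma 4.** *For each group $G$ of agents with the same value $D$,*

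$$\sum_{j\in[K]}\mathbb E\min\Big(1,\sum_{i\in G}\alpha_i(\tau,c_i,a_j)\Big)\le CLB.$$

*Proof.* Let $x_{i,j}=\mathbb E[\alpha_i(\tau,c_i,a_j)\mid\sigma,\tau]$. By concavity, it suffices to bound $\sum_j\mathbb E\min(1,\sum_{i\in G}x_{i,j})$. This quantity involves only the law $Q_i$ of each $c_i$ given $(\sigma,\tau)$, so we may couple these laws as we like. We will couple them so that the whole group shares some decoys.

**Step 1: the coupling.** Independently for each pool action $b$, let $Z_{i,b}$ equal each tag with probability $\zeta=\kappa/D$, and be empty otherwise. Let $Y$ be obtained from $Z_i$ by keeping each coordinate with probability $1/\kappa$ and emptying the rest. We use the same $Y$ for the whole group, by drawing $Y$ first and then the $Z_i$ independently given $Y$. All of this is independent of $\tau$ given $\sigma$. Call $b$ a *shadow* of $a_j$ if $Y_b=j$.

For each $i$, we generate a state vector $\tilde c_i$ one action at a time, with fresh randomness. At action $b$, let $\theta$ be the law of $c_{i,b}$ given $\sigma$. Let $u$ be its conditional law under $Q_i$, given the coordinates generated so far. Outside the pool, draw from $u$. In the pool, put $J=\{j\in[K]:u(j)\ge\theta(j)/2\}$. If $Z_{i,b}\in J$, *copy* this tag. Otherwise draw from $u'$, where

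$$u'=\frac{u-\zeta\sum_{j\in J}\delta_j}{1-\zeta|J|},\qquad\theta'=\frac{\theta-\zeta\sum_{j\in[K]}\delta_j}{1-\zeta K},$$

and $\delta_j$ is the point mass at tag $j$. These are probability measures, because (3) gives $\zeta\le\theta(j)/4$ and $\zeta K\le1/8$. Since $Z_{i,b}$ is independent of the earlier coordinates, the new coordinate has conditional law $u$. Thus $\tilde c_i$ has law $Q_i$ given $(\sigma,\tau)$.

The density of $Q_i$ with respect to the law of $c_i$ given $\sigma$ is at most $1/\Pr(R_i(\tau)\mid\sigma)$. Writing $d_b=\mathrm{KL}(u\|\theta)$, the chain rule and Lemma 2 give

$$\mathbb E\sum_bd_b\le B_i.\tag{6}$$

In the pool we also have

$$\zeta(K-|J|)\le2d_b,\qquad\mathrm{KL}(u'\|\theta')\le8d_b.\tag{7}$$

To check (7), write relative entropy as the integral of $\psi(x,y)=x\ln(x/y)-x+y\ge0$. For $j\notin J$, we have $\psi(u(j),\theta(j))\ge\theta(j)/7$, which proves the first bound. We also have $\psi(u(j),\theta(j)-\zeta)\le\theta(j)$ for these $j$. For $j\in J$,

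$$\psi(u(j)-\zeta,\theta(j)-\zeta)\le2\psi(u(j),\theta(j)).$$

Indeed, as functions of $x=u(j)$, both sides and their derivatives vanish at $\theta(j)$, and $1/(x-\zeta)\le2/x$ for $x\ge2\zeta$. So the integral of $\psi$ between the numerators of $u'$ and $\theta'$ is at most $7d_b$. That integral is at least $(1-\zeta|J|)\,\mathrm{KL}(u'\|\theta')$, which proves the second bound.

**Step 2: rivals are hard to tell from their shadows.** Let $S_j$ consist of $a_j$ and its shadows. Let $U$ record the sets $S_1,\dots,S_K$ and the ranks of all actions outside them. All pairs $(\sigma,Y)$ consistent with $U$ are equally likely. So, given $U$, the $a_j$ are independent and uniform in their sets.

Let $O$ consist of $\tau$ and the vectors $\tilde c_i$ of those agents in $G$ that speak. We claim that

$$\sum_jI(a_j;O\mid U)\le I(\sigma,Y;O\mid U)\le CLB,\tag{8}$$

where $I$ is mutual information. The first inequality follows from conditional independence.

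For the second, $\tau$ has entropy at most $B$. Add to each $\tilde c_i$ the coordinates of $Z_i$ outside the sets $S_j$. These enlarged vectors are independent given $(\sigma,Y,\tau)$. It therefore suffices to bound the expected relative entropy of each speaker's vector from a reference law that depends only on $U$.

The reference law treats actions independently, and it gives the added coordinates their true law given $U$. Say that $b$ is *marked* $j$ if $b\in S_j$ or $Z_{i,b}=j$. An unmarked action has a rank known from $U$. Its reference state is drawn from $\theta'$ in the pool, and from $\theta$ elsewhere. Let $\bar\theta$ be the average of these laws over all $m$ ranks. An action marked $j$ has reference law $(1-1/m)\delta_j+\bar\theta/m$.

The terms of the chain rule are then bounded as follows.

| Action $b$ | Relative entropy at most |
|---|---|
| unmarked | $8d_b$ |
| marked, in the pool, copied | $2/m$ |
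| marked, in the pool, not copied | $8d_b+2\ln m$ |
| leading rival | $d_b+2/m+2u(\text{untagged})\ln m$ |

By (6) and (7), the third case occurs at most $2B_i$ times in expectation. The expected number of untagged leading rivals, counted when $i$ speaks, is at most $K\epsilon s_i\le B_i$. The terms $2/m$ add at most $2s_i$. So agent $i$ contributes at most $CLB_i$, which proves (8).

**Step 3: transferring the attention bound.** Define

$$F(b)=\min\Big(1,\sum_{i\in G}\alpha_i(\tau,\tilde c_i,b)\Big),$$

which is determined by $O$. We first bound its sum over the shadows. Shadows that agent $i$ did not copy contribute at most $2B_i$ in expectation. Given $(\sigma,\tau,\tilde c_i)$, a decoy with tag $j$ is a copied shadow with probability at most

$$\frac{\zeta/\kappa}{\theta_{i,j}/2}=\frac2{D\theta_{i,j}}.$$

Here we used that later coordinates depend on $Z_{i,b}$ only through $\tilde c_{i,b}$. By (5), copied shadows contribute at most $4B_i$. Hence $\mathbb E\sum_{b\text{ shadow}}F(b)\le6B$.

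Let $\Phi_j=\mathbb E[F(a_j);\,|S_j|\ge2]$. Let $\Phi_j'$ be the same expectation with $a_j$ replaced by an independent uniform element of $S_j$. Then

$$\Phi_j'\le\tfrac12\Phi_j+\mathbb E\sum_{b\in S_j\setminus\{a_j\}}F(b).$$

The variational inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^g$, with $e^{x/2}\le1+\frac23x$ on $[0,1]$, gives

$$\tfrac12\Phi_j\le I(a_j;O\mid U)+\tfrac23\Phi_j'.$$

Combining these bounds with (8), we obtain $\sum_j\Phi_j\le CLB$.

**Step 4: sharing the shadows loses little attention.** Fix $\sigma$, $\tau$, and $j$. Put $\xi_i=\alpha_i(\tau,\tilde c_i,a_j)$, whose mean is $x_i=x_{i,j}$, and let $g_i=\mathbb E[\xi_i\mid Y]$. Consider an agent with $x_i\ge1/m$.

Reweight the product law of $Z_i$ by $\mathbb E[\xi_i\mid Z_i]/x_i$. The new law has relative entropy at most $\ln m$ from the old one. Keeping each coordinate with probability $1/\kappa$ leaves at most a $1/\kappa$ fraction of this relative entropy. This is Shearer's inequality: by convexity, the relative entropy of any set of coordinates is at most the sum of their terms in the full chain rule. The reweighted law of $Y$ has density $g_i/x_i$. So Pinsker's inequality gives

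$$\mathbb E|g_i-x_i|\le x_i\sqrt{2\ln m/\kappa}\le x_i/20.$$

Let $x$ and $g$ be the sums of $x_i$ and $g_i$ over these agents. Then $g\ge x/2$ with probability at least $0.9$. Also, $|S_j|\ge2$ with probability $1-(1-1/D)^D\ge0.6$. Both hold with probability at least $1/2$. Given $Y$, the $\xi_i$ are independent, so

$$\mathbb E[F(a_j)\mid Y]\ge1-\prod_i(1-g_i)\ge\tfrac12\min(1,g).$$

Averaging over $Y$, $\sigma$, and $\tau$ gives $\mathbb E\min(1,x)\le8\Phi_j$. The agents with $x_i<1/m$ add at most $B/m$ in expectation, since silent agents add nothing. Therefore

$$\sum_j\mathbb E\min\Big(1,\sum_{i\in G}x_{i,j}\Big)\le8\sum_j\Phi_j+\frac{KB}m\le CLB.\qquad\square$$

### 3.4 Replacing Deliberation by Ballots

We now allow unlimited copies of each available type, and let $p$ be the accuracy of the strongest type. Theorem 3 has an immediate consequence for team formation.

**Corollary 1.** *Suppose all types are aligned, and the strongest has $\rho_{i,j}\le1-\gamma$ for all $j\ge1$. If some team reaches $p_{best}\ge3/4$ with $B$ expected bits, then plurality among copies of the strongest type reaches $p_{best}\ge0.99$ with $O((B+1)L^6/\gamma^2)$ bits.*

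*Proof.* Among $n$ copies, $a_j$ gets at least as many votes as $a_0$ with probability at most

$$\big(1-(\sqrt{p_{i,0}}-\sqrt{p_{i,j}})^2\big)^n\le e^{-n\gamma^2p/4}.$$

So $O(L/(\gamma^2p))$ votes of $O(L)$ bits each suffice. Theorem 3 gives $1/p\le C(B+1)L^4$. $\square$

Without a margin, the strongest type may be unable to separate the leading actions, and other types may be indispensable. Ballots still suffice.

For type $i$, let $\mathrm{Top}_z$ and $\mathrm{Bot}_z$ be the upper and lower half-lines of mass $z$ under $f_{i,0}$. An *approval ballot* at level $z$ lists the remaining candidates evaluated in $\mathrm{Top}_z$. A *veto ballot* lists those evaluated in $\mathrm{Bot}_z$.

**Theorem 4.** *Suppose a team drawn from $T$ aligned types reaches $p_{best}\ge3/4$ with $B$ expected bits. Then a procedure that uses only ordinary votes, approval ballots, and veto ballots from copies of these types reaches $p_{best}\ge0.99$ with*

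$$O\big(T(B+1)\log^7(mT(B+2))\big)\ \text{bits}.$$

*Proof.* **The procedure.** First, $N_0=\lceil6/p\rceil$ copies of the strongest type vote, and every action named becomes a candidate. The best action is missed with probability at most $e^{-6}$. By Theorem 3, $N_0\le C(B+1)L^4$.

Let $N=2^\ell$ be the least power of two for which $N/\ell$ exceeds a sufficiently large constant times $B+1$. Let $\Lambda=\lceil C\ln(TN_0\ell)\rceil$. Run phases $k=4,8,\dots,N$. In each phase, hold an approval poll and a veto poll for every type and every level $z\in\{2^{-1},\dots,2^{-\ell}\}$. Each poll uses $\Lambda\min(N,k/z)$ fresh copies. Put

$$\varepsilon=\max\big(k^{-1/2},(zN)^{-1/2}\big)\le1.$$

Eliminate a candidate if the fraction of the poll's ballots that list it lies outside $[(1-\varepsilon/2)z,(1+\varepsilon/2)z]$. Remove it as soon as its count is too high. Stop when at most one candidate remains.

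Say that a rival is *exposed* in a poll if its probability of being listed differs from $z$ by more than $\varepsilon z$. The best action is listed with probability exactly $z$. By Chernoff bounds, a poll eliminates $a_0$, or retains a given exposed rival, with probability at most $2e^{-\Lambda/16}$. With probability at least $0.995$, no such error occurs.

**Every rival is exposed early.** Suppose $a_j$ is exposed in no poll of phase $k$. We show that every agent $i$ of the given deliberation then satisfies

$$h_{i,j}\le C\,(I_{i,j}/k+s_i\ell/N),\tag{9}$$

where the first term may be omitted if $k=N$.

Let $P,Q$ have densities $f_{i,0},f_{i,j}$, and let $E_z=\mathrm{Top}_z\cup\mathrm{Bot}_z$. Outside $E_z$, monotonicity of the likelihood ratio gives

$$1-\varepsilon\le\frac{Q(\mathrm{Top}_z)}z\le\frac{dQ}{dP}\le\frac{Q(\mathrm{Bot}_z)}z\le1+\varepsilon.$$

If $k\le N/4$, let $\mathcal M$ be the complement of $E_{k/N}$. Define $P'$ to equal $Q$ outside $\mathcal M$, and $\frac{Q(\mathcal M)}{P(\mathcal M)}P$ on $\mathcal M$. Then $|dP'/dQ-1|\le4/\sqrt k$. If $k>N/4$, let $\mathcal M$ be empty and $P'=Q$.

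We bound $\int(\sqrt{dP}-\sqrt{dP'})^2$ piece by piece.

- The set $E_{1/N}$ contributes at most its total mass under $P$ and $Q$, which is $O(1/N)$.
- Each shell $E_{2z}\setminus E_z$ outside $\mathcal M$ contributes at most $2z\varepsilon^2=2/N$.
- A nonempty $\mathcal M$ contributes at most $2/N$, since $P(\mathcal M)\ge1/2$ and $|P(\mathcal M)-Q(\mathcal M)|\le2\sqrt k/N\le N^{-1/2}$.

Hence $H(P,P')\le C\ell/N$. Conditioning on the other agents' evaluations, we see that changing this coordinate from $P'$ to $P$ moves the transcript law by at most $Cs_i\ell/N$ in $H$.

For the change from $Q$ to $P'$, use $\varphi_\tau$ from Lemma 2. We have $\mathbb EV_i^2=1$ and

$$V_i^2-1=\int(\varphi_\tau-1)\Big(\frac{dP'}{dQ}-1\Big)dQ.$$

By Pinsker's inequality, the distance between the transcript laws is $\frac12\mathbb E(V_i-1)^2\le\frac12\mathbb E(V_i^2-1)^2\le16I_{i,j}/k$. It is zero if $P'=Q$. The triangle inequality proves (9).

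Since $q_0\ge3/4$ and $q_j\le1/4$, inequality (1) gives $\sum_ih_{i,j}\ge1/2048$. Put $I_j=\sum_iI_{i,j}$. By the choice of $N$, inequality (9) is contradicted once $k\ge CI_j$ or $k=N$. So $a_j$ is exposed in some phase $k\le C(1+I_j)$.

**The cost.** A candidate is listed $O(\Lambda k)$ times per poll in phase $k$. Recall that $\sum_jI_j\le B$, and that we stop when the last rival is gone. If $a_0$ is nominated and no error occurs, there are therefore $O(T\ell\Lambda(N_0+B))$ listings, of $O(L)$ bits each. There are at most $2T\ell^2\Lambda N$ ballots, each costing $O(1)$ further bits. This is within the stated bound, and we halt if the bound is ever exceeded. $\square$

## 4 Analysis of an Example

Marcolino *et al.* [17] distinguish agents by the length of the tail of their pdfs. We apply our results to two equally accurate agents that differ in just this way. Let $m=d^2+1$ with $d\ge2$. Agent 1 has a short tail: $\rho_{1,j}=1/2$ for $1\le j\le d$, and zero afterwards. Agent 2 has a long tail: $\rho_{2,j}=1/(2d)$ for all $j\ge1$. Both have accuracy $1/(1+d/2)$, while their overlap is only $\Gamma=3/2$.

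These pdfs can come from aligned agents. Use the density $\rho_{i,j}x^{\rho_{i,j}-1}$ on $(0,1)$ when $\rho_{i,j}>0$, and the uniform density on $[-1,0)$ otherwise. They can also come from the agents of Theorem 2. Table 1 compares the cases.

**Table 1:** Bits needed for $p_{best}\ge3/4$, for large $m$ and a universal constant $c>0$. All rows use the same two pdfs.

| Team | Method | Bits | Source |
|---|---|---|---|
| Copies of either agent | Plurality | $O(\sqrt m\log^2m)$ | Proof of Corollary 1 |
| Copies of either agent, sound | Any | at least $c\sqrt m$ | Theorem 1 |
| Both types, aligned | Any | at least $c\sqrt m/\log^4m$ | Theorem 3 |
| Both types, as in Theorem 2 | Deliberation | $O(\log m)$ | Theorem 2 |

The last two teams cast identically distributed votes, so no experiment on their votes could tell them apart. Yet their costs differ exponentially. In the last team, the long-tailed agent recognizes exactly those wrong actions that tempt the short-tailed one, and their knowledge can be subtracted. This also shows that soundness cannot replace alignment in Theorem 3.

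## 5 Conclusion and Discussions

We compared voting with arbitrary deliberation among agents with independent evaluations. For aligned agents, no team and no conversation finds the best action much more cheaply than the strongest agent's copies can nominate it. With few types, simple ballots are then nearly optimal on every instance. For agents that are only sound, disagreement can save an exponential amount of communication, and the overlap of the pdfs limits the saving.

These results complement those of [17], which concern teams of a given size whose members are fairly accurate. Our lower bounds are informative when accuracy is small. They do not exclude the constant-factor advantages that can decide a Go match.

The model has limits. It counts bits rather than computation, and it assumes independence across actions as well as across agents. Theorem 2 constructs favorable agents for given pdfs, so it does not determine the cost for every sound team. We also do not know whether the factor $L^4$ in Theorem 3, or the factor $T$ in Theorem 4, can be removed.
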